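\documentclass[12pt,letterpaper]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\ve{\varepsilon}
\def\cX{\mathcal{X}}
\def\cH{\mathcal{H}}
\def\cQ{\mathcal{Q}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\cE{\mathcal{E}}
\def\bu{\mathbf{u}}
\def\bm{\mathbf{m}}
\def\bF{\mathbf{F}}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}

\title[Heteroskedasticity and nonignorable nonresponse]{Detecting heteroskedasticity in nonparametric regression when responses are missing not at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonresponse that depends on the response can look like heteroskedasticity. We study the nonparametric location-scale model when the probability of observing a response is an unknown positive function of the covariates times an unknown positive function of the response. No instrument is used. If the regression and scale functions are continuous on a cube and the error density is continuous and positive, the complete cases always determine whether the model is heteroskedastic. If it is, they determine the whole conditional distribution, with exactly two exceptional families. Given smoothness bounds on the null model, we construct a conservative test with a universal critical value that holds its level at every sample size and is consistent. Near a smooth null model with non-constant regression function it detects every smooth direction of heteroskedasticity at the root-$n$ rate, with one exception: normal errors and a scale that varies linearly with the mean. In that direction we exhibit alternatives whose exact detection rate is $(\log n)^{-1/2}$.
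\end{abstract}

\maketitle

\section{Introduction} \label{intro}

A residual plot shows only the cases whose response was recorded. Suppose large responses tend to be withheld. Then the error distribution is distorted more where the regression function is large than where it is small, and the plot may show a changing spread that the population does not have. We ask whether the data can tell this effect from true heteroskedasticity.

We work with the model
\begin{equation} \label{model}
Y = r(X) + \sigma(X) e,
\end{equation}
where the covariate vector $X$ has distribution $G$ on $\cX=[0,1]^m$ and the error $e$ is independent of $X$ and has density $f$. The hypotheses are
\[
H_0:\ \sigma \text{ is constant} \qquad \text{vs.} \qquad H_a:\ \sigma \text{ is not constant}.
\]
We observe $n$ independent copies of $(X,\delta Y,\delta)$, where $\delta$ indicates whether $Y$ was recorded.

Chown and M\"uller (2018) test $H_0$ with an empirical process of residuals weighted by a ``detection function'' $\omega(X)$. They allow responses to be missing at random (MAR), i.e.\ $P(\delta=1|X,Y)=\pi(X)$. The complete cases then again follow \eqref{model}, with the same $r$, $\sigma$ and $f$, and the transfer principle of Koul, M\"uller and Schick (2012) applies. They contrast this with responses that are not missing at random, for which auxiliary information is usually needed. Here we let
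\begin{equation} \label{mech}
P(\delta=1\,|\,X,Y) = \pi(X)\,w(Y),
\end{equation}
with $\pi$ and $w$ both unknown, and we use no auxiliary information. This covers MAR, selection on the response alone, and one followed by the other. The complete cases have distribution
\begin{equation} \label{cc}
P(dx,dy) \ \propto\ f(y|x)\,\pi(x)w(y)\,G(dx)\,dy,
\qquad f(y|x)=\frac{1}{\sigma(x)}f\Big(\frac{y-r(x)}{\sigma(x)}\Big).
\end{equation}
In general this is no longer a location-scale model.

The null hypothesis now has three unknown functions, $r$, $f$ and $w$, with which to imitate a varying scale. We show that, under continuity and positivity alone, it never succeeds. The proof classifies the solutions of a functional equation on the affine group. We then determine how close the imitation can be. For non-normal errors and non-constant $r$ it already fails to first order, so the root-$n$ rate survives. For normal errors the same is true in every direction but one. The exception is the familiar fan in the plot of residuals against fitted values, which selection can imitate up to an exponentially small error.

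The root-$n$ result rests on using two centred detection functions instead of one. Under $H_0$ the logarithm of the density in \eqref{cc} has the form $L(x,y)=\ell(y-r(x))+A(x)+B(y)$. In the difference
\[
L\big(x,y-r(x')\big)-L\big(x',y-r(x)\big)
\]
the unknown function $\ell$ cancels. Each remaining term depends on only one of $x$ and $x'$, so it vanishes on integration against a product $\omega_1(x)\omega_2(x')$ of centred weights. This removes the error density and the missingness mechanism together. The first cancellation is a version of the cross-relation used in blind channel identification (Xu, Liu, Tong and Kailath, 1995).

For fully observed data much is known about testing $H_0$. Kotekal and Kundu (2025) derive minimax separation rates, and Feng and Song (2026) give root-$n$ tests that allow higher moments to depend on the covariates. The limit distribution in Chown and M\"uller (2018) was corrected in Chown and M\"uller (2019) and is not distribution free. None of these papers lets missingness depend on the response. Huber and Melly (2015) test independence of errors and covariates under sample selection, with a linear outcome equation and an exclusion restriction.

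The product form \eqref{mech} is used by Liang and Qin (2000) and Chan (2013), who eliminate it by conditioning in parametric and proportional likelihood ratio models. Tang, Little and Raghunathan (2003) and d'Haultf\oe uille (2010) obtain identification from a covariate that does not enter the mechanism. In \eqref{mech} all covariates may enter. Miao, Ding and Geng (2016) need no such covariate, but assume normal or mixture outcomes and a parametric mechanism. The closest work is Zhang et al.\ (2016), who give conditions under which an additive noise model is largely identifiable under selection on the outcome. That is identification within $H_0$. We know of no earlier result that separates $H_0$ from $H_a$ when $r$, $\sigma$, $f$, $\pi$ and $w$ are all nonparametric, or that gives a rate for doing so.

Section \ref{ident} contains the identification theorem. Section \ref{test} introduces the test and describes its level and power. The proofs are in Section \ref{aux}, and Section \ref{conrem} discusses what remains open.

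\section{Identification from complete cases} \label{ident}

No differentiability and no moments are needed in this section. In particular, we do not standardise $e$, since this affects neither $f(y|x)$ nor the hypotheses.

\begin{assumption} \label{A1}
The support of $G$ is $\cX$. The functions $r$ and $\sigma>0$ are continuous, $f$ is continuous and positive on $\R$, and $\pi$ and $w$ are measurable and positive.
\end{assumption}

\begin{theorem} \label{thmId}
Let two models \eqref{model}, \eqref{mech}, indexed by $i=1,2$, satisfy Assumption \ref{A1} and have the same complete case distribution. If $\sigma_1$ is not constant, then $\sigma_2$ is not constant. Moreover, in that case $f_1(y|x)=f_2(y|x)$ for all $x$ and $y$, and $w_1/w_2$ is constant almost everywhere, unless
\begin{itemize}
\item[(a)] $f_1$ is a normal density, or
\item[(b)] $f_1(y|x)\propto\exp\{-\theta(x)J(y-y_0)\}$ as a function of $y$, where $y_0$ does not depend on $x$ and $J(u)=(c_+\1[u>0]+c_-\1[u<0])|u|^\gamma$ with $c_+,c_-,\gamma>0$.
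\end{itemize}
\end{theorem}

The first conclusion has no exceptions. The second says that heteroskedasticity takes the place of an instrument, as it does for endogenous regressors in Lewbel (2012). Since $X$ is always observed, it implies that the joint distribution of $(X,Y)$ is identified.

\begin{remark}[{\sc the exceptions are real}] \label{remExc}
In case (b) multiply $f_1(y|x)$ by $\exp\{cJ(y-y_0)\}$, with $c>0$ small, and divide $w_1$ by the same factor. The normalising constant can be absorbed into $\pi$. This gives a different location-scale model with the same complete case distribution. In case (a) use the factor $\exp(cy^2)$.
\end{remark}

\begin{remark}[{\sc positivity of $f$}]
This condition cannot be dropped. Let $r<0$ be non-constant. The homoskedastic model with half-normal errors and $w=1$ gives the complete cases a conditional density proportional to $\exp\{-y^2/2+r(x)y\}\1[y>r(x)]$. So does the heteroskedastic model with standard exponential errors, $\sigma=-1/r$ and $w(y)=\exp(-y^2/2)$.
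\end{remark}

\section{The test and its power} \label{test}

Fix a non-integer $s>m/2$, a radius $R$ and a continuous function $M>0$ on $\R$. Let $\cR$ be the ball of radius $R$ in the H\"older space $C^s$ on $\cX$. Let $\cF$ be the set of positive densities $f$ such that $\log f$ is $\lceil s\rceil+2$ times continuously differentiable with
\[
|(\log f)^{(j)}(z)|\le M(z),\qquad z\in\R,\quad j=0,\dots,\lceil s\rceil+2.
\]
A {\em null model} is a model \eqref{model}, \eqref{mech} with $\sigma=1$, $r\in\cR$ and $f\in\cF$; the constant scale is absorbed into $f$. Nothing is assumed about $G$, $\pi$ and $w$ except that $P(\delta=1)>0$. Write $\cQ$ for the set of complete case distributions of null models.

The detection functions come from the $L_2$-Sobolev space $\cH$ on $\cX$ of some order $s_0\in(m/2,s)$. We scale its norm so that $\|\omega\|_\infty\le\|\omega\|$. For a finite signed measure $\mu$ on $\cX\times\R$ put
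\[
\|\mu\|=\sup_{t\in\R}\ \sup_{\|\omega\|\le1}\Big|\int\omega(x)\1[y\le t]\,d\mu\Big|,
\qquad D(P)=\inf_{Q\in\cQ}\|P-Q\|.
\]
Let $N=\sum_j\delta_j$ and let $P_N$ be the empirical distribution of the complete cases. The test statistic is
\[
T_n=N^{1/2}D(P_N)=\inf_{Q\in\cQ}\ \sup_{t\in\R}\ \sup_{\|\omega\|\le1}
\Big|N^{-1/2}\sum_{j=1}^n\delta_j\Big\{\omega(X_j)\1[Y_j\le t]-\int\omega(x)\1[y\le t]\,dQ\Big\}\Big|,
\]
with $T_n=0$ if $N=0$. It is measurable because $\cQ$ is separable. We reject $H_0$ if
\[
T_n>b_\alpha=4+\{2\log(1/\alpha)\}^{1/2}.
\]
This is a minimum distance test in the sense of Wolfowitz (1957), calibrated by a concentration bound as in Gretton et al.\ (2012). Its validity is easy to prove. The work lies in bounding $D(P)$ from below.

\begin{theorem} \label{thmTest}
Under every null model, and for every $n$, the test rejects with probability at most $\alpha$. Under every fixed model that satisfies Assumption \ref{A1} and has non-constant $\sigma$, it rejects with probability tending to one.
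\end{theorem}

For local alternatives we fix a null model and vary its scale function.

\begin{assumption} \label{A2}
The null model $(r_0,f_0,G,\pi,w)$ satisfies Assumption \ref{A1}, the function $r_0$ is not constant, and $1/w$ has bounded variation on bounded intervals.
\end{assumption}

Thus $w$ may have jumps and may tend to zero in the tails. Write $P_\sigma$ for the complete case distribution when the scale function is $\sigma$. Let $\lambda$ be the probability measure proportional to $\pi\,dG$, and write $\lambda(v)=\int v\,d\lambda$. We measure a continuous function $v$ by
\[
\|v\|_*=\sup_{\|\omega\|\le1}|\lambda(\omega v)|.
\]
Finally, let $\cV=\spn\{1,r_0\}$ if $f_0$ is normal, and $\cV=\spn\{1\}$ otherwise. Our main result on power is the following.

\begin{theorem} \label{thmLocal}
Let Assumption \ref{A2} hold. Let $\sigma_n=1+v_n$, where the functions $v_n\ne0$ are bounded in $C^s$, tend to zero uniformly and satisfy
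\begin{equation} \label{angle}
\liminf_{n\to\infty}\ \inf_{v\in\cV}\|v_n-v\|_*\big/\|v_n\|_*>0.
\end{equation}
Then $\liminf_n D(P_{\sigma_n})/\|v_n\|_*>0$, and the power of the test tends to one if $n^{1/2}\|v_n\|_*\to\infty$. In particular, the power tends to one for $\sigma_n=1+\eta_n\Delta$ whenever $\Delta\in C^s\setminus\cV$, $\eta_n\to0$ and $n^{1/2}\eta_n\to\infty$.
\end{theorem}

If $f_0$ has finite Fisher information for scale, no test detects $\eta_n=o(n^{-1/2})$, even with full data and known $r_0$ and $f_0$. So in these directions the unknown mechanism costs nothing in rate. For non-normal errors, \eqref{angle} holds automatically if $\lambda(v_n)=0$.

The excluded direction behaves very differently. Write $V_K$ for one plus the supremum plus the total variation of $1/w$ on $[-K,K]$.

\begin{theorem} \label{thmNormal}
Let Assumption \ref{A2} hold with $f_0$ standard normal, $\|r_0\|_{C^s}<R$ and $\sup_{x,y}\pi(x)w(y)<1$. Let $M(z)=M_0(1+z^2)$ with $M_0\ge2$, and suppose $\log V_K=O(K^2)$. For every non-constant $\Delta\in\cV$ there are scale functions $\sigma_\eta=1+\eta\Delta+O(\eta^2)$, with remainder in $C^s$, and constants $0<c_*<C_*$ such that the following holds for the alternatives $\sigma_{\eta_n}$, $0<\eta_n\to0$.
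\begin{itemize}
\item[(i)] If $\eta_n\le c_*(\log n)^{-1/2}$, then every test that has level $\alpha$ under all null models has power at most $\alpha+o(1)$. This includes tests that use the incomplete cases.
\item[(ii)] If $\eta_n\ge C_*(\log n)^{-1/2}$, then the power of the test based on $T_n$ tends to one.
\end{itemize}
The conclusion of {\rm(i)} also holds for the alternatives $1+\eta_n\Delta$ with $\eta_n=o(n^{-1/4})$.
\end{theorem}

\begin{remark}[{\sc the price of doubting MAR}]
The condition on $V_K$ holds for constant, logistic and probit $w$. In particular, the alternatives in Theorem \ref{thmNormal} may be MAR. The loss then comes only from requiring the test to be valid under \eqref{mech}. By Theorem \ref{thmLocal}, this requirement changes the rate in no other direction.
\end{remark}

\section{Technical details} \label{aux}

We first solve the functional equation behind Theorem \ref{thmId} and deduce Theorem \ref{thmTest}. We then prove the quantitative versions needed for Theorems \ref{thmLocal} and \ref{thmNormal}.

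For functions on $\R$ we write $\phi\equiv\psi$ if $\phi-\psi$ is constant. An {\em affine map} is a map $y\mapsto ay+b$ with slope $a>0$. We call $\ell$ {\em admissible} if it is continuous and $\exp(\ell)$ is integrable. Derivatives of continuous functions are taken in the sense of distributions.

\begin{lemma} \label{lemBasic}
Let $\ell$ be admissible, $\phi$ continuous, and $g,\tilde g$ affine maps.
\begin{itemize}
\item[(i)] If $p\ne0$ is a polynomial of degree at most one, then $p\ell'$ is not constant.
\item[(ii)] If $\ell\circ g\equiv\ell\circ\tilde g$, then $g=\tilde g$.
\item[(iii)] Let $g$ have slope different from one and fixed point $z_0$. If $\phi\circ g\equiv\phi$, then $\phi$ is constant. If $\phi\circ g-\phi$ is analytic at $z_0$, then so is $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise $\ell$ is linear, or $\ell(z)=c\log|z-z_0|+c_\pm$ on the two sides of the root $z_0$ of $p$. In the second case continuity makes $\ell$ constant. Neither is admissible.

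(ii) The map $g\circ\tilde g^{-1}$ preserves the distribution with density proportional to $\exp(\ell)$, so it fixes all its quantiles.

(iii) Passing to $g^{-1}$ if necessary, let the slope be less than one. The function $\psi=\phi-\phi\circ g$ vanishes at $z_0$, and $\phi=\phi(z_0)+\sum_{j\ge0}\psi\circ g^j$. If $\psi$ is constant, it is zero. If $\psi$ is analytic at $z_0$, the series converges uniformly on a complex disc around $z_0$.
\end{proof}

We cannot differentiate with respect to $x$, and use the following {\em tangent argument} instead. Let $\Phi(\vartheta)$ be a distribution whose value on each test function is smooth in a Euclidean parameter $\vartheta$. Suppose $\Phi$ vanishes on a set $Z$, and let $\vartheta\in Z$ be a limit of other points $\vartheta_j\in Z$. Along a subsequence, $(\vartheta_j-\vartheta)/|\vartheta_j-\vartheta|$ converges to a unit vector, and the derivative of $\Phi$ at $\vartheta$ in that direction is zero. This applies to all points of $Z$ except the isolated ones, which are countable.

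The next lemma is close to Ferguson's (1962) characterisation of the location families that are exponential families.

\begin{lemma} \label{lemShift}
Let $\phi_1,\phi_2,B:\R\to\R^d$ be continuous, with $\phi_1''\ne0$ and $\phi_2''\ne0$. Suppose $\phi_1(\cdot+\tau_1)-\phi_2(\cdot+\tau_2)\equiv B$ for a set of pairs with uncountably many differences $\tau_2-\tau_1$. Then $\phi_i''(t)=c_i\exp(\gamma t)$, with $\gamma\in\R$ and proportional non-zero vectors $c_1,c_2$.
\end{lemma}

\begin{proof}
Differentiate once to remove the constant. At each non-isolated pair the tangent argument gives $\beta_1\phi_1''(\cdot+\tau_1)=\beta_2\phi_2''(\cdot+\tau_2)$ with $(\beta_1,\beta_2)\neq0$, and hence with $\beta_1\beta_2\ne0$. So the $\tau$ for which $\phi_2''(\cdot+\tau)$ is a multiple of $\phi_2''$ form an uncountable closed subgroup of $\R$, which must be $\R$. Differentiating at $\tau=0$ gives $\phi_2'''=\gamma\phi_2''$.
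\end{proof}

\begin{lemma} \label{lemMain}
Let $\ell_1,\ell_2$ be admissible and $B$ continuous. Let $g_1(x),g_2(x)$ be affine maps that depend continuously on $x\in\cX$, with slopes $a_1(x),a_2(x)$. Suppose that
\begin{equation} \label{FE}
\ell_1\circ g_1(x)-\ell_2\circ g_2(x)\equiv B,\qquad x\in\cX,
\end{equation}
and that $a_1$ is not constant. Then $a_2$ is not constant. Moreover, $B$ is constant, or $\ell_1$ is a quadratic polynomial, or $\ell_1\circ g_1(x)\equiv-\theta(x)J(\cdot-y_0)$ as in Theorem \ref{thmId}{\rm(b)}.
\end{lemma}

\begin{proof}
Put $h(x)=g_2(x)\circ g_1(x)^{-1}$ and $k_i=\ell_i'$. By \eqref{FE} and Lemma \ref{lemBasic}(ii), the maps $g_1(x)$ and $g_2(x)$ determine each other.

\medskip\noindent{\em Step 1: constant $h$.}
If $h$ is constant, then $a_2$ is proportional to $a_1$ and $B\equiv(\ell_1-\ell_2\circ h)\circ g_1(x)$ for all $x$. Hence $B\circ g_1(x)^{-1}\circ g_1(x')\equiv B$, and $B$ is constant by Lemma \ref{lemBasic}(iii). From now on let $h$ be non-constant. It then takes uncountably many values, and $B$ is not constant by Lemma \ref{lemBasic}(ii). Steps 2 and 3 use only these facts and are symmetric in the two indices.

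\medskip\noindent{\em Step 2: a differential equation.}
We show that each $k_i$ satisfies an equation
\begin{equation} \label{ODE}
Wk_i'=Uk_i+V
\end{equation}
with polynomials $U$, $V$ and $W\neq0$, where $W$ has only real zeros.

The set of pairs $(g_1(x),g_2(x))$ is connected and is not a single point, so it has no isolated points. Apply the tangent argument to \eqref{FE}, with test functions of integral zero, and substitute $z=g_1(x)y$. For every value $h$ of $h(x)$ this gives
\begin{equation} \label{rel}
p\,k_1-q\,(k_2\circ h)=c,
\end{equation}
where $p,q$ are polynomials of degree at most one, $c$ is a constant and $(p,q,c)\ne0$. By Lemma \ref{lemBasic}(i), every such triple has $p\ne0$ and $q\ne0$.

Call $h$ {\em special} if $k_1$ is a constant multiple of $k_2\circ h$. If uncountably many values are special, keep only these, and choose for each a triple with constant $p,q$ and $c=0$. Otherwise discard the special values, and choose any triple for each of the others. Scale the triples to have Euclidean norm one. The tangent argument, applied to this uncountable set of quadruples $(h,p,q,c)$, gives one of them and a non-zero direction $(\dot h,\dot p,\dot q,\dot c)$ such that $(\dot p,\dot q,\dot c)$ is orthogonal to $(p,q,c)$ and
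\[
\dot p\,k_1-\dot q\,k-q\,\xi\,k'=\dot c,\qquad k=k_2\circ h,\quad \xi=\dot h/h'.
\]
If $\xi\ne0$, we eliminate $k_1$ by \eqref{rel} and obtain
\[
pq\xi\,k'=(\dot pq-p\dot q)k+\dot pc-p\dot c.
\]
As $p$, $q$ and $\xi$ are real and of degree at most one, this gives \eqref{ODE} for $k_2$.

If $\xi=0$, then $(\dot p,\dot q,\dot c)$ is a second, linearly independent solution of \eqref{rel}. Hence $p$ and $\dot p$ are linearly independent. They are not both constant, so we are in the case where $h$ is not special. Linear combinations give $k_1=q_0k+c_0$ and $zk_1=q_1k+c_1$ with $q_0\neq0$, and so
\[
(zq_0-q_1)k=c_1-c_0z.
\]
Here $zq_0\ne q_1$, for otherwise $q_0$ is constant, $c_0=0$ and $h$ is special. So $k$ agrees with a rational function outside a finite set. Since $\ell_2$ is continuous, this function has no real pole and equals $k$. A non-real pole $\zeta$ of $k$ would be a pole of $k_1$. By \eqref{rel}, $h(x)\zeta$ would then be a pole of $k_2$ for every $x$. This is impossible, because an affine map is determined by its value at a non-real point and $h$ takes infinitely many values. Thus $k_2$ is a polynomial, and \eqref{ODE} is trivial. By symmetry, $k_1$ also satisfies an equation \eqref{ODE}.

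It follows that the set $S_i$ of points where $\ell_i$ is not analytic is finite. The same is then true for $B$. If $S_i$ is empty, then \eqref{ODE} continues $k_i$ to the upper and lower half-planes, so $\ell_i$ is entire.

\medskip\noindent{\em Step 3: a non-analytic point.}
Suppose that $S_1\cup S_2$ is not empty, say $z_1\in S_1$. Choose an uncountable set $\cX'\subset\cX$ on which $h$, and hence $g_1$, is one-to-one.

If $B$ is analytic at $g_1(x)^{-1}z_1$, then $\ell_1-\ell_2\circ h(x)$ is analytic at $z_1$, and $h(x)z_1\in S_2$. Two such points $x\ne x'$ of $\cX'$ cannot have $h(x)z_1=h(x')z_1$, since Lemma \ref{lemBasic}(iii) with $g=h(x')\circ h(x)^{-1}$ would make $\ell_2$ analytic there. So there are only finitely many such points. After shrinking $\cX'$ to a smaller uncountable set, we therefore have $g_1(x)y_0=z_1$ on $\cX'$ for a fixed $y_0$.

If $g_2(x)y_0\notin S_2$ for two points $x,x'$ of $\cX'$, then $\ell_1\circ g_1(x)-\ell_1\circ g_1(x')$ is analytic at $y_0$. This again contradicts Lemma \ref{lemBasic}(iii). Shrinking once more, we have $g_2(x)y_0=z_2$ on $\cX'$ for a fixed $z_2$. The ratio $a_2/a_1$ is then one-to-one on $\cX'$.

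Put $\phi_i(t)=(\ell_i(z_i+\exp t),\ell_i(z_i-\exp t))$ and $\tau_i=\log a_i(x)$. The function $\phi_i$ is not constant and has a finite limit at $-\infty$, so $\phi_i''\ne0$. Lemma \ref{lemShift} applies, and the finite limit forces $\gamma>0$ and $\phi_i\equiv c_i\gamma^{-2}\exp(\gamma t)$. By admissibility, both functions $-\ell_i(z_i+\cdot)$ are, up to additive constants, positive multiples of one function $J$ of the stated form. It is not analytic at zero. The points of $\cX'$ show that $B\equiv-\beta J(\cdot-y_0)$, with $\beta\ne0$. For every $x\in\cX$, \eqref{FE} now reads
\[
\theta_1(x)J(\cdot-t_1(x))-\theta_2(x)J(\cdot-t_2(x))\equiv\beta J(\cdot-y_0),
\]
where $\theta_i$ is a positive multiple of $a_i^\gamma$. Comparing non-analytic points gives $t_1=t_2=y_0$ and $\theta_1-\theta_2=\beta$. This proves the lemma in this case.

\medskip\noindent{\em Step 4: entire solutions are polynomials.}
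Let $\ell_1$, $\ell_2$ and hence $B$ be entire, and suppose that $k_1$ is not a polynomial. Take $i=1$ in \eqref{ODE} and let $E$ be the polynomial part of $U/W$. If $E=0$, then $U/W=O(1/|z|)$, and Gronwall's inequality along rays shows that $k_1$ grows at most polynomially, contrary to Liouville's theorem. So $E\ne0$. By \eqref{FE} and \eqref{rel},
\[
B'=R_x\cdot(k_1\circ g_1(x))+\tilde R_x,\qquad x\in\cX,
\]
with rational functions $R_x$ and $\tilde R_x$.

If $B$ is not a polynomial, then $R_x\ne0$, and
\[
B''-\big\{R_x'/R_x+a_1(x)\,(U/W)\circ g_1(x)\big\}B'
\]
is rational. As $B'$ is not rational, the term in braces does not depend on $x$. Nor does its polynomial part $a_1(x)E\circ g_1(x)$. Since $a_1$ is not constant, Lemma \ref{lemBasic}(iii) applied to a primitive of $E$ gives $E=0$, a contradiction.

If $B$ is a polynomial, take $j>\deg B$. By \eqref{FE}, $(\ell_1\circ h(x)^{-1})^{(j)}=\ell_2^{(j)}$ for all $x$. So $\psi=\ell_1^{(j)}$ satisfies $(g')^j\,\psi\circ g=\psi$ for an uncountable group of affine maps $g$. If one of them has slope less than one, iteration gives $\psi=0$. Otherwise $\psi$ has uncountably many periods and is constant. Either way $k_1$ is a polynomial, again a contradiction.

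Hence $k_1$ is a polynomial, and so is $k_2$ by \eqref{rel}.

\medskip\noindent{\em Step 5: polynomials.}
By admissibility, $\ell_i$ has even degree $d_i\ge2$ and negative leading coefficient. Since $a_1$ is not constant, $d_2\ge d_1$. If $d_2\ge d_1+2$, the two leading coefficients in \eqref{FE} make $g_2$ constant, and then $g_1$ is constant too. So $d_1=d_2=d$. After fixed affine changes of their arguments we may write
\[
\ell_i(z)=-z^d-\tbinom d2u_iz^{d-2}+\tbinom d3v_iz^{d-3}+\cdots,\qquad g_i(x)y=a_i(y-t_i).
\]
Then $a_1^d-a_2^d$ is constant, so $a_2$ is not constant. If $d=2$ we are done. Let $d\ge4$, and let $[\,\cdot\,]$ denote the value for $i=1$ minus the value for $i=2$. The four leading coefficients in \eqref{FE} give, with constants $c_j$,
\begin{equation} \label{four}
\begin{gathered}
{[a^d]}=c_0,\qquad [a^dt]=c_1,\qquad [a^dt^2+ua^{d-2}]=c_2,\\
{[a^dt^3+3ua^{d-2}t+va^{d-3}]}=c_3.
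\end{gathered}
\end{equation}

Suppose $c_0=0$. Then $a_1=a_2=a$ ranges over an interval and $t_1-t_2=c_1a^{-d}$, with $c_1\ne0$ because $h$ is not constant. By the third equation, $t_1+t_2$ is a polynomial in $a$. The left-hand side of the fourth is then a Laurent polynomial in $a$ with lowest term $c_1^3a^{-2d}/4$, which cannot be constant.

So $c_0\ne0$, and a shift of $y$ makes $c_1=0$. Put $\tau=a_1^dt_1=a_2^dt_2$ and $\Pi=[ua^{d-2}]-c_2$. The last two equations of \eqref{four} become
\[
c_0\tau^2=(a_1a_2)^d\,\Pi,\qquad
\tau\big\{3[ua^{-2}]-\Pi\cdot(a_1^{-d}+a_2^{-d})\big\}=c_3-[va^{d-3}].
\]
Therefore
\[
(a_1a_2)^d\,\Pi\cdot\big\{3[ua^{-2}]-\Pi\cdot(a_1^{-d}+a_2^{-d})\big\}^2=c_0\big(c_3-[va^{d-3}]\big)^2.
\]
This holds at infinitely many points of the irreducible complex curve $a_1^d-a_2^d=c_0$, and hence at all its points with $a_1a_2\ne0$. Approach a point $(0,\zeta)$ with $\zeta^d=-c_0$. The right-hand side stays bounded, whereas the left-hand side grows like $a_1^{-d}$ unless $\Pi$ vanishes at that point. So $u_2\zeta^{d-2}+c_2=0$ for all $d$ roots $\zeta$. As $\zeta^{d-2}$ takes at least two values, $u_2=c_2=0$. In the same way $u_1=0$. Thus $\tau=0$ and $t_1=t_2=0$.

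The coefficients $\beta_{ij}$ of $z^j$ in $\ell_i$, $1\le j<d$, now make $\beta_{1j}a_1^j-\beta_{2j}a_2^j$ constant on the curve. Evaluation at the $d$ points with $a_2=0$ gives $\beta_{1j}=0$. Hence $\ell_1\circ g_1(x)\equiv-a_1(x)^dy^d$ in the shifted coordinate, which is the third alternative of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmId}]
Let $\ell_i=\log f_i$ and $g_i(x)y=(y-r_i(x))/\sigma_i(x)$. The two conditional distributions of the complete cases agree for a dense set of $x$. For these $x$, the function $\ell_1\circ g_1(x)-\ell_2\circ g_2(x)-\log(w_2/w_1)$ is constant almost everywhere. So $\log(w_2/w_1)$ has a continuous version $B$, and \eqref{FE} holds for all $x$ by continuity. Now apply Lemma \ref{lemMain}. If $B$ is constant, the densities $f_1(\cdot|x)$ and $f_2(\cdot|x)$ are proportional and hence equal.
\end{proof}

We will use the following standard facts. The Hilbert space $\cH$ is dense in $C(\cX)$ and satisfies $\|\omega\tilde\omega\|\le C\|\omega\|\|\tilde\omega\|$. The space $C^s$ embeds compactly in $\cH$. A function with bounded derivatives up to order $\lceil s\rceil$, composed with functions from a bounded subset of $C^s$, has $C^s$-norm at most a constant times the bound on these derivatives. We write $\rho$ for the regression function of a null model that generates $Q\in\cQ$.

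\begin{lemma} \label{lemLimit}
Let $P$ come from a model satisfying Assumption \ref{A1}, and let $Q_n\in\cQ$ satisfy $\|P-Q_n\|\to0$. Then, along a subsequence, $\rho_n\to\rho$ in $\cH$, and there are an admissible $\ell_*$ and a continuous $B$ with
\begin{equation} \label{limit}
\log f(\cdot|x)-\ell_*(\cdot-\rho(x))\equiv B,\qquad x\in\cX.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell_n$ be the log error density belonging to $Q_n$. By compactness we may assume that $\rho_n\to\rho$ in $\cH$ and $\ell_n\to\ell_*$ locally uniformly. By Fatou's lemma, $\ell_*$ is admissible. Since $\cH$ is dense in $C(\cX)$, we have $Q_n\to P$ weakly. So the product measures $\exp\{-\ell_n(y-\rho_n(x))\}\,dQ_n$ converge vaguely to $d\mu=\exp\{-\ell_*(y-\rho(x))\}\,dP$. The identity $\mu(\omega\phi)\mu(\tilde\phi)=\mu(\omega\tilde\phi)\mu(\phi)$, for $\omega\in C(\cX)$ and $\phi,\tilde\phi\in C_c(\R)$, holds for product measures and passes to the limit. Hence $\mu$ is a product measure. The continuous function $f(y|x)\exp\{-\ell_*(y-\rho(x))\}$ therefore factorises, which is \eqref{limit}.
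\end{proof}

\begin{proof}[Proof of Theorem \ref{thmTest}]
Given the indicators, the complete cases are $N$ independent observations from $P$. Let $\kappa_x\in\cH$ represent evaluation at $x$, so that $\|\kappa_x\|\le1$. Symmetrisation with independent signs $\xi_j$ gives
\[
E\big[N\|P_N-P\|\big]\le2E\sup_t\Big\|\sum_j\delta_j\xi_j\kappa_{X_j}\1[Y_j\le t]\Big\|\le4N^{1/2},
\]
where the expectations are conditional on the indicators. For the last step, condition on the data, order the cases by $Y_j$, and apply Doob's $L_2$ inequality to the partial sums. Changing one case changes $N^{1/2}\|P_N-P\|$ by at most $2N^{-1/2}$. By the bounded differences inequality (McDiarmid, 1989), this variable exceeds $4+t$ with probability at most $\exp(-t^2/2)$. Moreover,
\begin{equation} \label{TD}
|T_n-N^{1/2}D(P)|\le N^{1/2}\|P_N-P\|.
\end{equation}
Under a null model $D(P)=0$, which gives the level. If $\sigma$ is not constant, then \eqref{limit} contradicts Lemma \ref{lemMain}. So $D(P)>0$ by Lemma \ref{lemLimit}, and $T_n\to\infty$ in probability.
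\end{proof}

From here on Assumption \ref{A2} holds, $\ell_0=\log f_0$ and $k=\ell_0'$. The next lemma converts closeness of distributions into closeness of log densities, whatever the mechanism of the null model may be. For $K\ge1$ let
\[
\|\Phi\|_K=\sup_{|y|\le K}\big\{\|\Phi(\cdot,y)\|+\|\partial_y\Phi(\cdot,y)\|\big\},
\qquad M_K=\sup_{|z|\le2(K+R)}M(z).
\]
We write $C_K$ for bounds of the form $C\{KV_K\exp(M_K)\}^C$, where $C$ may change from line to line but does not depend on $K$, $\sigma$ or $Q$.

\begin{lemma} \label{lemTransfer}
Let $\sigma$ lie in a fixed bounded subset of $C^s$, with $1/2\le\sigma\le2$, and let $L(x,y)=\log f(y|x)$ belong to $P_\sigma$. Let $Q\in\cQ$ have regression function $\rho$ and log error density $\ell$, and put $\ve=\|P_\sigma-Q\|$. Then, on $\cX\times[-K,K]$,
\[
L(x,y)-\ell(y-\rho(x))=A(x)+B(y)+I(x,y)
\]
with continuous $A$ and $B$, where, integrating over this set,
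\[
\|I\|_K\le C_K,\qquad \iint I^2\,d\lambda\,dy\le C_K\ve,\qquad
\Big|\iint\Phi I\,d\lambda\,dy\Big|\le C_K\ve\|\Phi\|_K\quad\text{for all }\Phi.
\]
\end{lemma}

\begin{proof}
Write $\Phi(x,y)=\Phi(x,-K)+\int_{-K}^K\partial_y\Phi(x,t)\1[t<y]\,dt$. For every interval $\mathcal I\subset[-K,K]$ this shows that
\[
\Big|\int_{\cX\times\mathcal I}\Phi\,d(P_\sigma-Q)\Big|\le2(1+2K)\ve\|\Phi\|_K.
\]
On $[-K,K]$ the function $1/w$ is a difference of monotone functions. It is therefore a mixture of indicators of intervals, with a signed mixing measure of mass at most $CV_K$.

We have $dP_\sigma=c^{-1}\exp(L)w\,d\lambda\,dy$ with $c\le\sup w<\infty$. Restrict $P_\sigma$ and $Q$ to $\cX\times[-K,K]$ and multiply both by $c\exp\{-\ell(y-\rho(x))\}/w(y)$. We obtain the measure $d\mu=E\,d\lambda\,dy$, where $E=\exp\{L-\ell(y-\rho(x))\}$, and a product measure $\tilde\mu$, with
\[
|(\mu-\tilde\mu)(\Phi)|\le C_K\ve\|\Phi\|_K.
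\]
Denote marginals by subscripts and total masses by $|\mu|,|\tilde\mu|$. Both masses are at most $C_K$, since $\ve\le2$. As $|\tilde\mu|\tilde\mu=\tilde\mu_1\otimes\tilde\mu_2$,
\[
|\mu|\mu-\mu_1\otimes\mu_2=(|\mu|-|\tilde\mu|)\mu+|\tilde\mu|(\mu-\tilde\mu)
-(\mu_1-\tilde\mu_1)\otimes\mu_2-\tilde\mu_1\otimes(\mu_2-\tilde\mu_2).
\]
Each term on the right, applied to $\Phi$, is at most $C_K\ve\|\Phi\|_K$ in absolute value. For the last two terms, integrate first with respect to $\mu_2$ and $\tilde\mu_1$, respectively.

Put $a(x)=\int E\,dy$, $b(y)=\int E\,d\lambda$, $Z=|\mu|E/(ab)-1$ and $I=\log(1+Z)$. This gives the stated decomposition. The functions $E$, $a$, $b$ and $1+Z$ are bounded below by $1/C_K$. They are functions of $(r_0(x),\sigma(x),\rho(x),y)$ whose derivatives up to order $\lceil s\rceil+1$ are bounded by $C_K$. Hence $1/(ab)$, $Z$ and $I$ have $\|\cdot\|_K$-norm at most $C_K$. Applying the last display to $\Phi/(ab)$ gives $|\iint\Phi Z|\le C_K\ve\|\Phi\|_K$. The choice $\Phi=Z$ gives $\iint Z^2\le C_K\ve$. It remains to note that $|I|\le C_K|Z|$ and $|I-Z|\le C_KZ^2$.
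\end{proof}

We also need a linearised form of Lemma \ref{lemMain}. Let $\cE=\spn\{k,zk\}$. By Lemma \ref{lemBasic}(i), this space has dimension two and contains no non-zero constant.

\begin{lemma} \label{lemLinear}
Suppose $k'$ is not of the form $c\exp(\gamma z)$ with $c,\gamma\in\R$. Let $E_x\in\cE$ for $x\in\cX$, and put $\Psi_y(x,x')=(E_x-E_{x'})(y-r_0(x)-r_0(x'))$. If
\[
\Psi_y(x_1,x_2)+\Psi_y(x_2,x_3)+\Psi_y(x_3,x_1)=0
\]
for all $y,x_1,x_2,x_3$, then $E_x$ does not depend on $x$.
\end{lemma}

\begin{proof}
Fix $x_3$. By subtraction we may assume that $E_{x_3}=0$ and $r_0(x_3)=0$. The range $T$ of $r_0$ is a non-degenerate interval containing zero. With $t_i=r_0(x_i)$ the hypothesis becomes
\begin{equation} \label{cocycle}
E_{x_1}(\cdot+t_2)-E_{x_1}=E_{x_2}(\cdot+t_1)-E_{x_2}.
\end{equation}
For small $t\ne0$ the map $E\mapsto E(\cdot+t)-E$ is one-to-one on $\cE$. Otherwise a sequence of unit vectors of $\cE$ with periods tending to zero would have a non-zero constant as a limit point. Divide \eqref{cocycle} by $t_2$ and let $x_2$ run through a sequence with $0\ne t_2\to0$. One choice of $x_1$ with small $t_1\neq0$ shows that $E_{x_2}/t_2$ converges to some $g\in\cE$. It follows that
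\[
E_x'=g(\cdot+r_0(x))-g,\qquad x\in\cX.
\]
If $g=0$, every $E_x$ is constant and hence zero, as claimed.

Suppose $g=pk\ne0$. Differentiation in $t$ shows that the translates $g'(\cdot+t)$, $t\in T$, lie in $\cE'=\{E':E\in\cE\}$. Their span is non-zero and closed under differentiation. Note that $k$ must change sign, since $f_0$ is not monotone.

If the span has dimension one, then $g'=c\exp(\gamma z)$ with $c\ne0$. By hypothesis $p$ is not constant. The function $g$ is strictly monotone and vanishes at the root of $p$. So $k=g/p$ does not change sign, a contradiction.

If the span is $\cE'$, then $\spn\{1,k,zk\}$ is closed under differentiation. It is therefore the solution space of a real third order equation with constant coefficients, and zero is a characteristic root. If $k$ involves an exponent $\gamma\ne0$, then $\gamma$ is a double root, because $zk$ is also a solution. The roots are then $0,\gamma,\gamma$ with $\gamma$ real, and $zk$ is a solution only if $k=c\exp(\gamma z)$, which does not change sign. So $k$ is a polynomial and $zk$ has degree at most two. Then $k'$ is constant, contrary to the hypothesis.
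\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLocal}]
The probability of a complete case tends to a positive limit. By \eqref{TD}, it therefore suffices to prove the bound on $D(P_{\sigma_n})$. Suppose it fails. Then, along a subsequence, there are $Q_n\in\cQ$ with $\|P_{\sigma_n}-Q_n\|=o(\|v_n\|_*)$. We will pass to further subsequences without comment and show that $v_n/\|v_n\|_*$ converges in $\|\cdot\|_*$ to an element of $\cV$. This contradicts \eqref{angle}.

Let $L_n$ be the log conditional density for $\sigma_n$, and $L_0(x,y)=\ell_0(y-r_0(x))$. By Scheff\'e's lemma, $P_{\sigma_n}\to P_1$ in total variation. So Lemma \ref{lemLimit} gives $\rho_n\to\rho$ in $\cH$, and \eqref{limit} holds for $L_0$. By Lemma \ref{lemBasic}(ii), $\rho$ is not constant. We will use that multiplication by an element of $\cH$ is bounded for $\|\cdot\|_*$, and that
\begin{equation} \label{quad}
\lambda(u_n^2)\le\|u_n\|\,\|u_n\|_*=o(\|u_n\|_*)\qquad\text{if } u_n\to0\text{ in }\cH.
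\end{equation}
By the compact embedding, \eqref{quad} applies to $v_n$.

For $\phi\in C_c^\infty(\R)$ and $\omega_1,\omega_2$ in the unit ball of $\cH$ with $\lambda(\omega_i)=0$, define
\[
\Gamma(L,\varrho)=\iiint\phi(y)\omega_1(x)\omega_2(x')
\big\{L(x,y-\varrho(x'))-L(x',y-\varrho(x))\big\}\,\lambda(dx)\lambda(dx')\,dy.
\]
This vanishes if $L$ is a function of $x$ alone, of $y$ alone, or of $y-\varrho(x)$ alone. It can also be written as $\iint\Phi L\,d\lambda\,dy$ with
\[
\Phi(x,y)=\omega_1(x)\lambda\big(\omega_2\,\phi(y+\varrho)\big)-\omega_2(x)\lambda\big(\omega_1\,\phi(y+\varrho)\big).
\]
Lemma \ref{lemTransfer}, with a large fixed $K$, therefore gives
\begin{equation} \label{key}
\Gamma(L_n,\rho_n-c_n)=o(\|v_n\|_*)
\end{equation}
for any bounded constants $c_n$. Here and below, remainders are uniform in $\omega_1,\omega_2$ for each fixed $\phi$.

\medskip\noindent{\em Case 1: $k'$ is not of the form $c\exp(\gamma z)$.}
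By Lemma \ref{lemShift} and \eqref{limit}, $\rho-r_0$ is constant. Choose $c_n$ so that $u_n=\rho_n-c_n-r_0$ has $\lambda(u_n)=0$. Then $u_n\to0$ in $\cH$. With $z=y-r_0(x)-r_0(x')$ in a bounded set,
\[
\ell_0\Big(\frac{z-u_n(x')}{1+v_n(x)}\Big)=\ell_0(z)-u_n(x')k(z)-v_n(x)zk(z)+O\big(u_n(x')^2+v_n(x)^2\big).
\]
Put $\bu_n=(u_n,-v_n)^\top/(\|u_n\|_*+\|v_n\|_*)$ and $\bF(t)=\int\phi(z+t)(k(z),zk(z))^\top dz$. By \eqref{quad} and \eqref{key},
\begin{equation} \label{lin}
\iint\omega_1(x)\omega_2(x')\{\bu_n(x)-\bu_n(x')\}^\top\bF(r_0(x)+r_0(x'))\,\lambda(dx)\lambda(dx')\to0.
\end{equation}

We claim that $\bu_n$ converges in $\|\cdot\|_*$ to a continuous function. The left-hand side of \eqref{lin} equals $\lambda(\omega_1\{\bm^\top\bu_n-\psi_n\circ r_0\})$, where
\[
\bm(x)=\lambda\big(\omega_2\,\bF(r_0(x)+r_0)\big),\qquad
\psi_n(t)=\lambda\big(\omega_2\,\bu_n^\top\bF(t+r_0)\big).
\]
The function $\bF$ is smooth and $\bu_n$ is bounded in $\|\cdot\|_*$. So $\psi_n$ and $\psi_n'$ are bounded on bounded sets, and we may assume that $\psi_n\circ r_0$ converges uniformly. We may also assume that the bounded numbers $\lambda(\bm^\top\bu_n)$ converge. As \eqref{lin} is uniform in $\omega_1$, the function $\bm^\top\bu_n$ then converges in $\|\cdot\|_*$ to a continuous function.

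For each $x$, the vectors $\bm(x)$ span $\R^2$ as $\phi$ and $\omega_2$ vary. Indeed, if $(a,b)$ is orthogonal to all of them, then $(a,b)\bF$ is constant on a fixed non-degenerate interval for every $\phi$. So $(a+bz)k$ is constant, and $a=b=0$. By compactness of $\cX$, there are finitely many choices $\bm_i$ for which $S=\sum_i\bm_i\bm_i^\top$ is invertible everywhere. The entries of $S^{-1}\bm_i$ lie in $C^s$, and $\bu_n=\sum_iS^{-1}\bm_i\,(\bm_i^\top\bu_n)$. This proves the claim.

The limit $(u,-v)^\top$ has $\|u\|_*+\|v\|_*=1$ and $\lambda(u)=0$. It makes the left-hand side of \eqref{lin} vanish, since that expression is continuous for $\|\cdot\|_*$. Put $E_x(z)=\{u(x)-v(x)z\}k(z)$. For each $y$, the continuous antisymmetric kernel $\Psi_y$ of Lemma \ref{lemLinear} is orthogonal to all products of centred functions. As $\lambda$ has full support, $\Psi_y(x,x')=b_y(x)-b_y(x')$ for some function $b_y$, so its cyclic sums vanish. By Lemma \ref{lemLinear}, $u$ and $v$ are constant. Hence $u=0$, and $v_n/\|v_n\|_*\to v\in\cV$.

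\medskip
In the two remaining cases $\rho-r_0$ need not be constant. We take $c_n=0$ in \eqref{key} and expand in $v_n$ only, which gives
\begin{equation} \label{key2}
\Gamma(L_0,\rho_n)-\Gamma(\dot L_n,\rho_n)=o(\|v_n\|_*),
\qquad \dot L_n(x,y)=v_n(x)(y-r_0(x))k(y-r_0(x)).
\end{equation}
Also $\Gamma(L_0,\rho)=0$ by \eqref{limit}. Write $a\wedge b=\lambda(\omega_1a)\lambda(\omega_2b)-\lambda(\omega_2a)\lambda(\omega_1b)$. Suppose that $\|a_n\|_*$ is bounded, that $b_n$ tends uniformly to a continuous non-constant $b$, and that $a_n\wedge b_n\to0$. Fixing $\omega_2$ with $\lambda(\omega_2b)\ne0$ shows that a subsequence of $a_n$ converges in $\|\cdot\|_*$ to an element of $\spn\{1,b\}$. We use this repeatedly.

\medskip\noindent{\em Case 2: $k(z)=c_1+c_2z$ with $c_2\ne0$, i.e.\ $f_0$ is normal.}
Here $\Gamma(L_0,\varrho)=c_2(\int\phi)\,r_0\wedge\varrho$. So $r_0\wedge\rho=0$ and $\spn\{1,\rho\}=\cV$. Take $\phi$ with $\int\phi=0$ and $\int y\phi(y)\,dy=1$. Then $\Gamma(L_0,\rho_n)=0$ and $\Gamma(\dot L_n,\rho_n)=-2c_2\,v_n\wedge\rho_n$. By \eqref{key2}, $v_n/\|v_n\|_*$ converges to an element of $\cV$.

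\medskip\noindent{\em Case 3: $k(z)=c_1+c_2\exp(\gamma z)$ with $\gamma\ne0$.}
Since $k$ changes sign, $c_1c_2\ne0$. Put $a=\exp(-\gamma r_0)$, $b_n=\exp(-\gamma\rho_n)$ and $b=\exp(-\gamma\rho)$. Now
\[
\Gamma(L_0,\varrho)=\frac{c_2}{\gamma}\Big(\int\phi(y)\exp(\gamma y)\,dy\Big)\,a\wedge\exp(-\gamma\varrho).
\]
So $a\wedge b=0$, and $a=c_3b+c_4$ with $c_3\ne0$. If $\phi$ is orthogonal to $\exp(\gamma y)$, then $\Gamma(L_0,\rho_n)=0$ and
\[
\Gamma(\dot L_n,\rho_n)=-c_1\Big(\int\phi\Big)\,v_n\wedge\rho_n
+c_2\Big(\int y\phi(y)\exp(\gamma y)\,dy\Big)\,(v_na)\wedge b_n.
\]
The two integrals can be chosen freely, so both wedge products are $o(\|v_n\|_*)$. By the first, $v_n/\|v_n\|_*\to c_5\rho+c_6$. By the second, $(c_5\rho+c_6)(c_3b+c_4)\in\spn\{1,b\}$. The range of $\rho$ is an interval, on which $1$, $t$, $\exp(-\gamma t)$ and $t\exp(-\gamma t)$ are linearly independent. Hence $c_5=0$, and the limit lies in $\cV$.
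\end{proof}

\begin{proof}[Proof of Theorem \ref{thmNormal}]
{\em The alternatives.} Write $\Delta=c_0+c_1r_0$, $\zeta=c_1\eta$ and $\beta=(1+c_0\eta)^{-2}$. Fix $\kappa<1$ close to one. By the implicit function theorem, for small $\eta$ the equation
\[
\kappa(\rho-\zeta\rho^2)=r_0(x)(1-2\kappa\zeta\rho)
\]
has a solution $\rho_\eta(x)$ that is a smooth function of $(\eta,r_0(x))$, with $\rho_0=r_0/\kappa$. Put
\[
\sigma_\eta=\{\beta(1-2\kappa\zeta\rho_\eta)\}^{-1/2}=1+\eta\Delta+O(\eta^2).
\]

\medskip\noindent{\em Part {\rm(i)}.} Let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For a small constant $\theta>0$ put $\psi(z)=\kappa\zeta z^3\chi(\zeta z/\theta)/3$. Then $|\psi^{(j)}(z)|\le C\theta|z|^{2-j}$ for $j\le2$, and each higher derivative tends to zero uniformly as $\eta\to0$. Take $\theta$ so small that $C\theta\le(1-\kappa)/2$. Define
\[
f_\eta(z)\propto\exp\big[-\beta\{\kappa z^2/2+\psi(z)\}\big],\qquad
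w_\eta(y)=w(y)\exp\big[-\beta\{(1-\kappa)y^2/2-\psi(y)\}\big]\le w(y).
\]
For $\kappa$ near one and small $\eta$ we have $f_\eta\in\cF$ and $\rho_\eta\in\cR$.

If $\eta$ is small and $|y|\le\theta/(2|\zeta|)$, the cut-off is inactive at both $y$ and $y-\rho_\eta(x)$, so the terms in $y^3$ cancel. Up to a function of $x$, the logarithm of $f_\eta(y-\rho_\eta(x))w_\eta(y)/w(y)$ is then
\[
-\beta\big\{(1-2\kappa\zeta\rho_\eta)y^2/2-\kappa(\rho_\eta-\zeta\rho_\eta^2)y\big\}
=-\frac{y^2-2r_0y}{2\sigma_\eta^2}.
\]
Let $f(y|x)$ be the conditional density under the alternative, and put $\pi_\eta(x)=\pi(x)f(0|x)/f_\eta(-\rho_\eta(x))$. We obtain
\[
f_\eta(y-\rho_\eta(x))\,\pi_\eta(x)w_\eta(y)=f(y|x)\,\pi(x)w(y),\qquad |y|\le\theta/(2|\zeta|).
\]
The ratio $\pi_\eta/\pi$ is uniformly close to one if $\kappa$ is near one and $\eta$ is small. Hence $\pi_\eta w_\eta\le1$, and $(\rho_\eta,f_\eta,G,\pi_\eta,w_\eta)$ is a null model.

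Under either model, $|Y|>\theta/(2|\zeta|)$ has probability at most $C\exp(-c/\eta^2)$. The two sides of the last display determine the two distributions of $(X,\delta Y,\delta)$. Their total variation distance is thus at most $C\exp(-c/\eta^2)$. For $n$ observations it is at most $Cn\exp(-c/\eta_n^2)$, which tends to zero if $c_*$ is small. This proves (i).

The squared Hellinger distance between the models with scales $\sigma_\eta$ and $1+\eta\Delta$ is $O(\eta^4)$, even for full data. This gives the last assertion of the theorem.

\medskip\noindent{\em Part {\rm(ii)}.} Let $Q\in\cQ$ and $\ve=\|P_{\sigma_\eta}-Q\|$, and apply Lemma \ref{lemTransfer}. Under the present assumptions, $C_K\le\exp(CK^2)$. Fix non-empty open sets $O_1,O_2\subset\cX$ with $\inf_{O_1}\Delta>\sup_{O_2}\Delta$. There are $x_i\in O_i$ with $\int I(x_i,y)^2dy\le C_K\ve/\lambda(O_i)$. Since $|\partial_yI|\le C_K$, there is a constant $C_1$ such that $\ve\le\exp(-C_1K^2)$ implies $|I(x_i,y)|\le1$ on $[-K,K]$.

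Suppose that $\ve\le\exp(-C_1K^2)$, and put $t_i=\rho(x_i)$. The function $L(x_1,y)-L(x_2,y)$ is a quadratic in $y$ with bounded coefficients and, for small $\eta$, with leading coefficient at least $c\eta$. Evaluation at $y=0$ shows that $A(x_1)-A(x_2)$ is bounded. Hence
\[
\ell(y-t_1)-\ell(y-t_2)\ge c\eta y^2-C(1+|y|),\qquad|y|\le K.
\]
If $t_1\le t_2$, the integral of the left-hand side over $[0,K]$ is
\[
\int_{K-t_2}^{K-t_1}\ell-\int_{-t_2}^{-t_1}\ell\le1+2RM_0(1+R^2),
\]
because $\ell\le\exp(\ell)$ and $\exp(\ell)$ is a density. If $t_1>t_2$, the same bound holds for the integral over $[-K,0]$. In both cases $c\eta K^3\le CK^2$, with constants that do not depend on $K$, $\eta$ or $Q$. This fails for $K=C_2/\eta$ if $C_2$ is large. Therefore $D(P_{\sigma_\eta})\ge\exp(-C_1C_2^2/\eta^2)$ for small $\eta$. For large $C_*$ we get $n^{1/2}D(P_{\sigma_{\eta_n}})\to\infty$, and \eqref{TD} completes the proof.
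\end{proof}

\section{Concluding remarks} \label{conrem}

Independence of $e$ and $X$ is enough to separate heteroskedasticity from nonresponse of the form \eqref{mech}, using the complete cases alone. Some restriction on the mechanism is unavoidable. If it is arbitrary, any two positive conditional densities can be thinned to their minimum, and nothing can be tested.

The test shows which rates are attainable, but it is not yet a practical procedure. It requires the bounds $R$ and $M$, its critical value is conservative, and we have given no algorithm for the minimisation in $T_n$. It asks for less smoothness of the regression function than Chown and M\"uller (2018), $s>m/2$ instead of $s>3m/2$, and for more smoothness of the error density. We have not determined the local rates at a constant regression function, although Theorems \ref{thmId} and \ref{thmTest} cover that case. It also remains open how fast $w$ and the mean response can be estimated in the heteroskedastic models that Theorem \ref{thmId} identifies.

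\end{document}
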